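# Paying to give information in Poisson bandit games: silence or approximate efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic experimentation with Poisson bandits when actions and outcomes are private and a player can pay a cost to display his entire record. Time is discrete, and the prior on the success rate is any distribution with bounded support. Call the prior *separated* if the break-even rate lies outside its support and positive rates on each side of it have positive probability. We show that this property decides what two players can achieve. If the prior is not separated, no report is sent in any Nash equilibrium, however small the cost. If it is separated, there are perfect Bayesian equilibria that approach the first best as the cost and the period length vanish. The second result holds for any number of players. In the two-state model, conclusive news therefore silences two players completely, whereas inconclusive news allows approximate efficiency, even in cases where free observation with binary actions does not.

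## 1 Introduction

Agents who test the same technology often learn about each other's results only if someone takes the trouble to report them. Consider two laboratories trying out a new process. Each would like to read the other's notebooks. Documenting one's own work is costly, however, and its only return is the prospect of a report from the other side. Each laboratory is thus tempted to free-ride twice, on the experiments and on the reports.

The first temptation is the subject of Bolton and Harris [1999] and of Keller, Rady and Cripps [2005] (KRC hereafter), where everything is observed for free. The second was introduced by Marlats and Ménager [2011] (MM hereafter), who add communication costs to KRC's model, in which one success proves that the risky arm is good. In their *Paying to give information* game, no Markov equilibrium involves communication, even when strategies may depend on time. MM relate this to the absence of an encouragement effect. They ask what costly transfers would do in the model of Keller and Rady [2010], where a bad arm also yields occasional successes.

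We answer this question for reports paid by the sender, without the Markov restriction and for every bounded prior on the success rate $\lambda$. In our model time is discrete, and each report costs $c>0$ and displays the sender's entire record. Let $s$ be the payoff of the safe arm. The prior is *separated* if $s$ is outside its support and both $\{0<\lambda<s\}$ and $\{\lambda>s\}$ have positive probability. We obtain two results.

1) With two players and a prior that is not separated, every Nash equilibrium is silent, for every cost and every period length. This covers KRC's prior and every prior with full support.

2) With any number of players and a separated prior, some perfect Bayesian equilibrium is arbitrarily close to the first best once the cost and the period length are small. This covers Keller and Rady's priors with inconclusive news.

The first result comes from unravelling. A player pays for a report only if he expects an answer, so an exchange must be able to go on indefinitely. This requires that doubt about the better arm can survive any amount of data, which is impossible unless the prior is separated.

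For the second result, the difficulty is that silence is informative. If players routinely report their failures, a free-rider can infer a success from a missing report. In our equilibrium failures are reported first, and a success is displayed only in reply. Near the end of experimentation, players may also drop out with a small probability. This hides successes from a player who has not shown his own work, and its cost is of second order.

The closest efficiency result is that of Hörner, Klein and Rady [2022] (HKR hereafter). With two states, binary actions, short periods and free observation, they show that Poisson bandits allow the first best if and only if a success moves beliefs little enough. They identify the obstacle, which is that a deviator benefits from the successes of others. Our construction removes that obstacle. Heidhues, Rady and Strack [2015] obtain efficiency at optimistic priors with observed actions, private payoffs and free messages, and Renault, Solan and Vieille [2026] bound equilibrium experimentation when payoffs are private. Marlats and Ménager [2021] show that a cost paid by the observer can improve on KRC's symmetric equilibrium. Barnea, Schlisselberg and Mansour [2026] use access to verifiable observations as an incentive in multi-armed bandits.

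The idea that disclosure is sustained by future disclosure appears in Stein [2008] and Blume and Park [2022]. It is central in Rosenberg, Solan and Vieille [2013], who observe that nobody wants to pay for the last disclosure, and who construct open-ended exchanges between patient players endowed with information about independent states. Here the state is common, the discount rate is fixed, and information must be produced by hidden effort.

Section 2 presents the bandit problem. Section 3 defines the game and states the theorem, whose two parts are proved in sections 4 and 5. Section 6 draws the welfare consequences, and section 7 discusses the assumptions.

## 2 Strategic experimentation with Poisson bandits

### 2.1 The model

**Bandit problem.** There are $N\ge2$ players and periods $t=0,1,\dots$ of length $\Delta$. The unknown rate $\lambda$, common to all players, is drawn from a prior $\mu$ on $[0,L]$. The safe arm yields a flow $s\in(0,L)$. In period $t$, player $i$ allocates a fraction $k^i_t\in[0,1]$ of his resource to the risky arm. He obtains a Poisson number of successes with mean $\lambda k^i_t\Delta$, each worth 1. Draws are independent given $\lambda$ and the allocations. We call $k^i_t\Delta$ his *effort* in the period.

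**Beliefs.** After $n$ successes for a total effort $x$, the posterior is
$$\mu_{x,n}(d\lambda)\propto\lambda^ne^{-\lambda x}\mu(d\lambda).$$
The mean of a belief $\nu$ is $m(\nu)$, or simply $m$. We write $w\nu$ for the measure with density $w(\lambda)$ with respect to $\nu$, and $\|\cdot\|$ for the total variation ($L^1$) norm. Updating on an observation whose likelihood varies with $\lambda$ by a factor of at most $1+\alpha$ moves a belief by at most $\alpha$.

**Payoffs.** The discount rate is $r>0$, and payoffs are measured net of $s$. Before communication costs, player $i$ receives
$$E\sum_{t\ge0}e^{-rt\Delta}(1-e^{-r\Delta})\,k^i_t(\lambda-s).$$
We denote by $V(\nu)$ the value of an isolated player with belief $\nu$. Optimal policies exist in the one-player discrete-time problems below, since these problems are discounted and continuous in the allocations.

### 2.2 The single agent and the team

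For a finite measure $\nu$ on $[0,L]$ and $0<\rho\le r$, let
$$v_\rho(\nu)=\sup_\tau\int(\lambda-s)\,E_\lambda[1-e^{-\rho\tau}]\,\nu(d\lambda),$$
where $\tau\in[0,\infty]$ ranges over the randomized stopping times of a Poisson process with rate $\lambda$. Put $v=v_r$ and $U=v_{r/N}$. The following standard lemma identifies $v$ with autarky and $U$ with the first best.

**Lemma 1.** *We have $v-rL\Delta\le V\le v\le U$. No strategy profile gives an average payoff above $U(\mu)$, whatever the players observe of each other. A team that pools its information for free can get at least $U(\mu)-rL\Delta$.*

*Proof.* Replacing $\tau$ by $N\tau$ shows that $v\le U$. The two lower bounds follow by rounding the stopping date up to a multiple of $\Delta$.

For the upper bound, index a single Poisson process by total effort $x$, and attribute the successes of each period to the players at random, in proportion to their efforts. Spread effort uniformly within periods, and let $t(x)$ be the instant at which total effort passes $x$. Before costs, the average payoff is
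$$E\int_0^\infty (r/N)\,e^{-rt(x)}(\lambda-s)\,dx.$$
The delay $t(x)-x/N$ is nonnegative, nondecreasing and adapted. Let $\tau$ be the first $x$ at which it exceeds an independent exponential variable of rate $r$. The payoff then equals $E[(1-e^{-r\tau/N})(\lambda-s)]\le U(\mu)$. The same argument with one player gives $V\le v$. ∎

Define $H_\rho(\nu)=\rho\int(\lambda-s)\,d\nu+v_\rho(\lambda\nu)$.

**Lemma 2.**

*(i) $|v_\rho(\nu)-v_\rho(\nu')|\le L\|\nu-\nu'\|$. For a belief $\nu$, $(m-s)^+\le v_\rho(\nu)\le\int(\lambda-s)^+d\nu$.*

*(ii) If $w\ge0$ is bounded, $\alpha>0$, and $(w(\lambda)-\alpha)(\lambda-s)\ge0$ on the support of $\nu$, then $v_\rho(w\nu)\ge\alpha v_\rho(\nu)$.*

*(iii) $v_\rho(\nu)=\sup_{x\ge0}\int_0^xe^{-\rho y}H_\rho(e^{-\lambda y}\nu)\,dy$.*

*(iv) Given a belief $\nu$ and an effort $y$, define probabilities $\pi_0,\pi_1$ and beliefs $\nu_0,\nu_1$ by $\pi_0\nu_0=e^{-\lambda y}\nu$ and $\pi_1\nu_1=\lambda ye^{-\lambda y}\nu$. Fix $\gamma>0$. As $y\to0$, uniformly over beliefs with $v_\rho(\nu)\ge\gamma$,*
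$$\pi_0v_\rho(\nu_0)+\pi_1v_\rho(\nu_1)=v_\rho(\nu)+\rho y\,(v_\rho(\nu)-m+s)+O(y^2).$$

*Proof.* Parts (i) and (ii) follow by comparing payoffs for each $\tau$, and by taking $\tau=0$ or $\tau=\infty$ for the lower bound in (i). For (iii), let $x$ be the time at which one stops in the absence of a success, and condition on the time $y$ of the first success.

For (iv), the integrand in (iii) is bounded by $rL+L^2$. So for small $y$ the supremum can be restricted to $x\ge y$. Since $H_\rho$ is Lipschitz by (i), splitting the integral at $y$ gives
$$v_\rho(\nu)=yH_\rho(\nu)+e^{-\rho y}\pi_0v_\rho(\nu_0)+O(y^2).$$
By (i), $yv_\rho(\lambda\nu)=\pi_1v_\rho(\nu_1)+O(y^2)$ and $\pi_0v_\rho(\nu_0)=v_\rho(\nu)+O(y)$. Substituting gives the claim. ∎

## 3 Strategic communication

A player's *record* lists his allocations and numbers of successes in all periods so far. It is private. Each period ends with two reporting stages. At each stage, the players simultaneously decide whether to send a *report*. A report truthfully displays the sender's entire record to everyone. If sent in period $t$, it lowers the sender's payoff by $e^{-rt\Delta}c$, where $c>0$. There is no other observation, and there are no transfers, mediator or commitment. Players may randomize privately, and their strategies may depend on everything they have seen.

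**Definition.** The prior $\mu$ is *separated* if $s\notin\operatorname{supp}\mu$, $\mu((0,s))>0$ and $\mu((s,L])>0$.

**Theorem 1 (Silence or approximate efficiency).**

*(a) Suppose that $N=2$ and $\mu$ is not separated. For all $\Delta>0$ and $c>0$, in every Nash equilibrium, almost surely no report is sent, and each player gets $V(\mu)$.*

*(b) Suppose that $N\ge2$ and $\mu$ is separated. For every $\gamma>0$ there is $\ell_0>0$ such that, whenever $\Delta\le\ell_0$ and $c\le\ell_0^2$, some symmetric perfect Bayesian equilibrium gives each player at least $U(\mu)-2\gamma$.*

The theorem and its proof are unchanged if allocations are restricted to $\{0,1\}$. Part (b) imposes no relation between $c$ and $\Delta$. In particular, if $c=c_0\Delta$, it applies to every flow cost $c_0$ when periods are short.

## 4 Priors that are not separated

Define the *doubt* of a belief by
$$D(\nu)=\int(\lambda-s)^+d\nu-(m-s)^+=\min\Big\{\int(\lambda-s)^+d\nu,\ \int(s-\lambda)^+d\nu\Big\}.$$
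It bounds what a player can lose by using the myopically better arm forever. Let
$$D^*(\mu)=\limsup_{x\to\infty}\ \sup_n D(\mu_{x,n}),$$
where $n$ ranges over the possible numbers of successes.

**Proposition 1 (Unravelling).** *If $N=2$ and $c^2>L\,D^*(\mu)$, then in every Nash equilibrium almost surely no report is sent.*

*Proof of Proposition 1.* Suppose that player $i$ reports with positive probability, and let $j$ be his opponent. Fix a reporting stage, in period $t$ say, and a number $x$. Let $A$ be the event that $i$ reports at this stage with a cumulative effort above $x$, and assume that $P(A)>0$. Let $Z=e^{-r(t'-t)\Delta}$, where $t'$ is the period of $j$'s first report after this stage, with $Z=0$ if there is none. Payoffs are discounted to period $t$.

*Step 1: a report must be answered.* Consider the following deviation by $i$. On $A$, he withholds this report and all later ones. He chooses the allocations that his strategy would prescribe had he kept to it and had $j$ stayed silent after this stage. These coincide with his equilibrium allocations through period $t'$. He therefore saves at least $c$ and loses at most $LZ$, so that
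$$E[Z\mid A]\ge c/L.$$
Player $j$ observes $A$. If he stops reporting once $A$ occurs, he saves in expectation at least
$$c\,E[Z\mid A]\ge c^2/L. \tag{1}$$
We now choose $A$ so that he loses less than this. Let $x^*\in[0,\infty]$ be the smallest number such that, almost surely, all of $i$'s reports show a cumulative effort of at most $x^*$. As there are countably many stages, for each $x<x^*$ some stage has $P(A)>0$.

*Step 2: the case $x^*=\infty$.* On $A$, player $j$ knows both records. Strategies depend on $\lambda$ only through observations, so his belief is $\mu_{x',n}$ for some $x'>x$ and some $n$. By falling silent and using the myopically better arm forever, he loses at most $D(\mu_{x',n})$ before costs. For large $x$ this is uniformly smaller than $c^2/L$. By (1), the deviation is profitable.

*Step 3: the case $x^*<\infty$.* Take $x=x^*-\zeta$ with $\zeta>0$. On $A$, player $j$ knows $i$'s whole history, so he can simulate $i$'s continuation strategy. Let him do so, giving the simulated player no further successes, and suppressing that player's reports once his cumulative effort exceeds $x^*$. Player $j$ plays his own equilibrium strategy against this simulated opponent. He carries out the resulting allocations, but sends no real report and ignores those he receives.

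Couple this deviation with equilibrium play, using the same randomizations and the same draws on $j$'s arm. Beyond the effort level $x^*$, both the real and the simulated player $i$ are silent. Hence $j$'s allocations can differ between the two plays only if the real player $i$ has a success in some period after $t$ that ends with his cumulative effort at most $x^*$. These periods contain a total effort of at most $\zeta$, so this event has conditional probability at most $L\zeta$. Player $j$ thus loses at most $L^2\zeta$ before costs. By (1), the deviation is profitable for small $\zeta$. ∎

**Lemma 3.** *If $\mu$ is not separated, then $D^*(\mu)=0$.*

*Proof.* If $\mu((s,L])=0$, every posterior has zero doubt.

Suppose that $\mu((0,s))=0$. The doubt is zero unless $n=0$ and $\mu(\{0\})>0$. In that case it is at most $Le^{-sx}/\mu(\{0\})$.

Suppose finally that $s\in\operatorname{supp}\mu$, and fix $\zeta\in(0,s)$. The function $\varphi(\lambda)=s\ln\lambda-\lambda$ is strictly concave and is maximal at $s$. So there are $h>0$ and an open interval $J$, with $s\in J\subset(s-\zeta,s+\zeta)$, such that $\varphi(\lambda')\ge\varphi(\lambda)+h$ whenever $\lambda'\in J$ and $|\lambda-s|\ge\zeta$.

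If $n\ge sx$ and $\lambda\le s-\zeta$, or if $n\le sx$ and $\lambda\ge s+\zeta$, then for every $\lambda'\in J$,
$$\frac{\lambda^ne^{-\lambda x}}{(\lambda')^ne^{-\lambda'x}}\le e^{x(\varphi(\lambda)-\varphi(\lambda'))}\le e^{-hx}.$$
For every $n$, one of the two tails therefore has posterior probability at most $e^{-hx}/\mu(J)$. This gives $D(\mu_{x,n})\le\zeta+Le^{-hx}/\mu(J)$. Let $x\to\infty$, and then $\zeta\to0$. ∎

*Proof of Theorem 1(a).* Proposition 1 and Lemma 3 show that no report is sent. A player who receives no report gets at most $V(\mu)$, and he can always secure this amount. ∎

## 5 Separated priors

Let $\mu$ be separated. Choose $0<a_0\le a<s<b\le L$ such that $\operatorname{supp}\mu\subset[0,a]\cup[b,L]$ and $\mu([a_0,a])>0$. All beliefs in this section are supported in $[0,a]\cup[b,L]$.

### 5.1 The communication region

We begin with three consequences of the gap $(a,b)$.

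**Lemma 4.**

*(i) There is $\beta>0$ such that every belief with $v(\nu)>0$ satisfies $U(\nu)\ge\beta$.*

*(ii) $U(\lambda\nu)\ge b\,U(\nu)$.*

*(iii) For every $\varepsilon>0$ there is $\omega>0$ such that $\nu([0,a])\ge\varepsilon$ implies $v(\nu)-m+s\ge\omega$.*

*Proof.* (i) If $v(\nu)>0$, Lemma 2(iii) gives some $y\ge0$ with $H_r(e^{-(\lambda-s)y}\nu)>0$. Multiplying a measure by $e^{(\lambda-s)y}$ cannot decrease $H_r$, by Lemma 2(ii) with $\alpha=1$. Hence $H_r(\nu)>0$, that is, $v(\lambda\nu)>r(s-m)$. With $g=\min\{s-a,b-s\}$, we also have
$$v(\lambda\nu)\ge\int\lambda(\lambda-s)\,d\nu\ge g^2-s(s-m).$$
Adding $s$ times the first inequality to $r$ times the second gives $v(\lambda\nu)\ge rg^2/(r+s)$. Since $U\ge v$,
$$NH_{r/N}(\nu)\ge H_r(\nu)+(N-1)v(\lambda\nu)\ge rg^2/(r+s).$$
The function $H_{r/N}$ is Lipschitz, and $\|e^{-\lambda y}\nu-\nu\|\le Ly$. So the integrand of Lemma 2(iii), for $\rho=r/N$, exceeds a positive constant on an interval $[0,x]$. Neither the constant nor $x$ depends on $\nu$.

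(ii) Apply Lemma 2(ii) with $w(\lambda)=\lambda$ and $\alpha=b$.

(iii) The rule that stops at $x$ if no success has occurred, and never stops otherwise, gives
$$v(\nu)\ge m-s+e^{-rx}\int(s-\lambda)e^{-\lambda x}d\nu. \tag{2}$$
The integral is at least $\varepsilon(s-a)e^{-ax}-Le^{-bx}$, which is positive for large $x$. ∎

It suffices to prove Theorem 1(b) when $4\gamma\le\min\{\beta,b-s\}$. Set
$$\alpha=\frac{\gamma}{L},\qquad \varepsilon=\frac{a_0\,\alpha\,\mu([a_0,a])}{2L},\qquad \gamma'=\gamma\,\frac{s+3\gamma}{s+2\gamma},\qquad \kappa=\frac r3\min\{\gamma,\omega\},$$
where $\omega$ is given by Lemma 4(iii). Note that $L\varepsilon\le\gamma<\gamma'<2\gamma$. Choose $M$ such that $(1+L/M)^{N-1}\le1+\alpha$.

We group periods into *rounds* of duration $\ell$, the smallest multiple of $\Delta$ that is at least $\ell_0$. Then $\Delta\le\ell\le2\ell_0$ and $c\le\ell^2$. Let $\delta=e^{-r\ell}$. All statements below hold for $\ell_0$ small enough. The constants in $O(\cdot)$ may depend on $r,s,L,N,\mu$ and $\gamma$, but not on $\ell,\Delta,c$, the state or the strategies.

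A *state* $z$ consists of a number of rounds completed at full effort by everybody and a total number of successes. We use the same letter for the corresponding posterior. Let $z_0$ and $z_1$ be the states after one more such round with no success and with exactly one success. Their probabilities $\pi_0$ and $\pi_1$ are those of Lemma 2(iv) with $y=N\ell$. For a bounded function $f$, define
$$Pf(z)=\pi_0f(z_0)+\pi_1f(z_1),\qquad Tf(z)=(1-\delta)(m-s)+\delta Pf(z).$$
The players will communicate in the region
$$C=\{z:\ U(z)>\gamma\ \text{ and }\ z([0,a])\ge\varepsilon\}.$$
A state of $C$ is *low* if $U(z)\le2\gamma$. Finally, let $\psi=\max\{v,U-\gamma\}$.

**Lemma 5.** *Outside $C$, $\psi=v$. For $z\in C$:*

*(i) either $z_0\in C$ or $v(z_0)=0$;*

*(ii) $U(z_1)\ge\gamma'$;*

*(iii) if $z$ is low, then $v(z)=0$ and $z_1\in C$;*

*(iv) $T\psi(z)\ge\psi(z)+2\kappa\ell$.*

*Proof.* If $U(z)\le\gamma$, then $\psi(z)=v(z)$ because $v\ge0$. If $z([0,a])<\varepsilon$, Lemma 2(i) gives $U(z)-v(z)\le D(z)\le L\varepsilon\le\gamma$. This proves the first claim.

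(i) Failures do not lower the probability of $[0,a]$. So $z_0\notin C$ implies $U(z_0)\le\gamma<\beta$, and Lemma 4(i) applies.

(ii) Let $z^+=\lambda z/m$, so that $\|z_1-z^+\|=O(\ell)$. If $m\le s+2\gamma$, Lemma 4(ii) gives $U(z^+)\ge\gamma(s+4\gamma)/(s+2\gamma)$. Otherwise $U(z^+)\ge m(z^+)-s\ge m-s>2\gamma$. Both bounds exceed $\gamma'$ by a constant.

(iii) Lemma 4(i) gives $v(z)=0$. From $U(z)>\gamma$ we get $z([b,L])\ge\alpha$. From $b\,z([b,L])\le m\le s+2\gamma\le b-2\gamma$ we get $z([0,a])\ge2\alpha$.

We claim that $z([a_0,a])\ge\alpha\mu([a_0,a])$. This is clear if $z([a_0,a])\ge\alpha$. Otherwise $z([0,a_0))\ge\alpha$, so the density $dz/d\mu$ is at least $\alpha$ at some point of $[0,a_0)$, as it is at some point of $[b,L]$. This density is proportional to $\lambda^ne^{-\lambda x}$ and hence unimodal. It is therefore at least $\alpha$ on $[a_0,a]$, which proves the claim.

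It follows that $z^+([0,a])\ge2\varepsilon$, and so $z_1([0,a])\ge\varepsilon$. Together with (ii), this gives $z_1\in C$.

(iv) When $v_\rho(z)\ge\gamma$, Lemma 2(iv) yields
$$Tv_\rho(z)-v_\rho(z)=(N\rho-r)\,\ell\,(v_\rho(z)-m+s)+O(\ell^2).$$
If $\psi(z)=U(z)-\gamma$, take $\rho=r/N$. Then
$$T\psi(z)\ge TU(z)-\delta\gamma\ge\psi(z)+r\gamma\ell-O(\ell^2).$$
Otherwise $\psi(z)=v(z)>U(z)-\gamma>0$. Lemma 4(i) then gives $v(z)>\beta-\gamma\ge\gamma$. Taking $\rho=r$ and using Lemma 4(iii),
$$T\psi(z)\ge Tv(z)\ge\psi(z)+r\omega\ell-O(\ell^2).$$
In both cases the gain is at least $3\kappa\ell-O(\ell^2)$. ∎

### 5.2 Strategies

The players form a *partnership*, which is initially active if the initial state is in $C$. At the start of an active round all records are public. During the round, two kinds of report are *admissible*.

- An *opening* is sent at the first stage of the last period. It shows full effort and no success in the round.
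- A *reply* is sent at the second stage of that period, after all the other players have opened. It shows full effort and exactly one success in the round.

Any other report dissolves the partnership immediately. If everyone opens, the state becomes $z_0$. If $N-1$ players open and the last one replies, it becomes $z_1$. In these two cases the partnership stays active provided the new state is in $C$. In every other case it is dissolved at the end of the round. After dissolution nobody ever reports, and each player follows an optimal policy for an isolated agent.

A player who does not open can receive no reply, so he learns only who has opened. To *withdraw* is to send no further report and to choose allocations optimally given what one observes.

In an active round, a player follows one of the following finitely many *plans*. As long as he has had no success in the round:

- under plan $*$, he exerts full effort, and opens at the end of the round;
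- under plan $u\in\{0,\Delta,\dots,\ell\}$, he exerts full effort for a time $u$, and then withdraws.

The plans agree on what he does if a success occurs before he has withdrawn. If $z_1\in C$, he continues at full effort as long as his count for the round is one, and he replies if all the others open. In all other cases he withdraws.

Let $\xi_z$ be the lottery over plans used in state $z$, and let $\eta_z=1-\xi_z(*)$. We require that
$$\eta_z\le M\ell\ \text{ in low states},\qquad \eta_z=0\ \text{ in the other states of }C. \tag{3}$$
Suppose that a player's opponents use $\xi$. Let $W(z)$ be his payoff from state $z\in C$ if he always follows plan $*$. We put $W=v$ outside $C$. Let $Q_u(z)$ be his payoff if he follows plan $u$ in the current round and plan $*$ afterwards, and let $Q=\max_uQ_u$. All these payoffs are $O(1)$.

Under plan $u$, with probability $1-O(\ell)$ the player has no success in the round and all his opponents open. He is then left alone, with a belief within $O(\ell)$ of $z$. Hence
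$$Q(z)\le v(z)+O(\ell). \tag{4}$$

We choose $\xi$ by the theorem of Glicksberg [1952]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. The set of $\xi$ satisfying (3) is convex and compact in the product topology. Each of $W(z)$ and $Q_u(z)$ is continuous in $\xi$. Indeed, truncating the partnership after finitely many rounds approximates them uniformly, and the truncated payoffs are suprema of polynomials in finitely many coordinates, with bounded degrees and coefficients.

To each $\xi$, associate the profiles that maximize, in every low state and subject to (3), the expectation of the plan payoffs $W(z)$ and $Q_u(z)$. Let $\xi$ be a fixed point. In every low state:

- **(F1)** if $\eta_z>0$, then $Q(z)\ge W(z)$, and every plan $u$ in use yields $Q(z)$;
- **(F2)** if $\eta_z<M\ell$, then $W(z)\ge Q(z)$.

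The next lemma shows that withdrawals do little harm, because they occur only where the partnership is worth $O(\ell)$.

**Lemma 6.** *There is $\sigma>0$, independent of $\ell$, $\Delta$ and $c$, such that for every $z\in C$:*
$$W(z)\ge TW(z)-O(\ell^2), \tag{5}$$
$$W(z)\ge\psi(z)+\kappa\ell, \tag{6}$$
$$W(z)\ge\psi(z)+\sigma\quad\text{if }U(z)\ge\gamma'. \tag{7}$$

*Proof.* The player acts optimally after withdrawal or dissolution. We may therefore bound $W$ from below by prescribing any behavior in those events. We let him exert full effort until the end of the round in all cases. We count the successes that the $N$ arms would produce under full effort. Two or more successes have probability $O(\ell^2)$, and $c\le\ell^2$.

Suppose first that $\eta_z=0$. After dissolution, let the player use the safe arm if everybody opened, and an optimal policy for the belief $z_1$ otherwise. If there is no success, he gets $W(z_0)$, by Lemma 5(i). If there is exactly one, he gets $W(z_1)$ when $z_1\in C$, and $V(z_1)\ge W(z_1)-O(\ell)$ when $z_1\notin C$. As $\pi_1=O(\ell)$, this gives (5).

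Suppose now that $\eta_z>0$, so that $z$ is low and $z_1\in C$. Let the player use the safe arm after dissolution. The event that some opponent does not follow plan $*$ and the partnership survives has probability $O(\ell^2)$. Therefore
$$W(z)\ge(1-\delta)(m-s)+\delta(1-\eta_z)^{N-1}PW(z)-O(\ell^2).$$
By (F1), (4) and $v(z)=0$, we have $W(z)\le O(\ell)$. The last display then gives $PW(z)\le O(\ell)$. Hence $[1-(1-\eta_z)^{N-1}]PW(z)\le O(\ell^2)$, and (5) follows.

The function $F=W-\psi$ is bounded and vanishes outside $C$. By (5) and Lemma 5(iv),
$$F\ge\kappa\ell+\delta PF\quad\text{on }C.$$
If $\inf F$ were negative, this would give $\inf F\ge\delta\inf F$, which is impossible. So $F\ge0$, and (6) follows.

For (7), a round without success changes $U$ by at most $L(e^{NL\ell}-1)\le2NL^2\ell$. Let $t_0=(\gamma'-\gamma)/(2NL^2)$. Starting from $z$, the first $\lceil t_0/\ell\rceil$ states of the path without successes are in $C$. Each is reached with discounted probability at least $e^{-(r+NL)t_0}$. Iterating the inequality for $F$ gives (7), with $\sigma=\kappa t_0e^{-(r+NL)t_0}$. ∎

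### 5.3 Best responses

We now show that neither the restriction to plans nor the constraint (3) binds.

**Proposition 2 (Best responses).** *Fix an active round in state $z$. If the opponents use $\xi_z$ and the continuation payoff in active states is $W$, then no behavior yields more than $W(z)$. Every plan in the support of $\xi_z$ yields $W(z)$.*

*Proof of Proposition 2.*

*Step 1: some plan is optimal.* An inadmissible report costs $c$ and ends all later reports. Silence is better, since it lets the player observe at least as much, and $W\ge V$ on $C$.

Consider a player who has exerted less than full effort, or has had two or more successes, or has had one success while $z_1\notin C$. He can neither keep the partnership active nor obtain a reply. Withdrawal is optimal for him.

Consider next a player with full effort and exactly one success so far, while $z_1\in C$. Suppose either that the opening stage has not yet occurred or that all the others have opened. Following the plans gives him $W(z_1)+O(\ell)$. Withdrawing gives at most $v(z_1)+O(\ell)$, by the argument used for (4). Lemma 5(ii) and (7) give $W(z_1)\ge v(z_1)+\sigma$, so he follows the plans. If some opponent has failed to open, he has no admissible report and withdraws.

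The remaining histories, with full effort and no success, form a single path. Along it, the player chooses only when to withdraw, or to open at the end. These choices are the plans.

*Step 2: states that are not low.* Here $U(z)>2\gamma>\gamma'$. By (7) and (4), $W(z)\ge v(z)+\sigma>Q(z)$. So plan $*$ is optimal.

*Step 3: low states.* By (F1) and (F2), it suffices to show that $\eta_z<M\ell$. Suppose that $\eta_z=M\ell$.

Given $\lambda$, each opponent independently opens with probability $(1-\eta_z)e^{-\lambda\ell}$. He fails to open with a probability between $M\ell$ and $(M+L)\ell$. For small $\ell$, both probabilities vary with $\lambda$ by a factor of at most $1+L/M$. By the choice of $M$, learning who opens moves any belief by at most $\alpha$.

Consider a player who withdraws without a success. Even if he were told at once who will open, his belief $\nu$ would satisfy
$$U(\nu)\le2\gamma+L\alpha+O(\ell)<\beta.$$
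By Lemma 4(i), $v(\nu)=0$. He therefore gets at most 0 from then on.

Under plan $u$, a success occurs by time $u$ with probability $mu+O(\ell^2)$. It leads to the active state $z_1$, except on an event of probability $O(\ell^2)$. Thus
$$Q_u(z)\le uB+O(\ell^2),\qquad\text{where }B=r(m-s)+mW(z_1).$$
If $B\le0$, then (6) gives $Q(z)<\kappa\ell\le W(z)$. If $B>0$, use (5) with $W(z_0)\ge0$ and $\pi_1=Nm\ell+O(\ell^2)$:
$$W(z)\ge\ell B+(N-1)\,\ell\,m\,W(z_1)-O(\ell^2).$$
Here $m\ge U(z)>\gamma$, and $W(z_1)\ge\sigma$ by Lemma 5 and (7). So $W(z)>Q(z)$ in this case too. This contradicts (F1). ∎

### 5.4 Equilibrium

*Proof of Theorem 1(b).* If the initial state is outside $C$, permanent silence is an equilibrium. By Lemmas 1 and 5 it yields $V(\mu)\ge U(\mu)-\gamma-rL\Delta\ge U(\mu)-2\gamma$.

Otherwise, let every player use the behavior strategy induced by $\xi$. At histories within a round that he reaches only through his own unobserved deviation, let him use an optimal continuation.

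Beliefs are formed as follows. A displayed record enters through its likelihood, whether or not the report was expected. An opponent's silence is interpreted by Bayes' rule, on the assumption that he has kept to his strategy since his last report. This is always possible, because silence throughout a round has positive probability: the opponent may have had two successes.

After dissolution the opponents never report, so silence and an optimal isolated policy are a best response. In an active state, the prescribed strategies yield $W$, since every plan in use does. By Proposition 2, no deviation confined to one round is profitable. The prescribed behavior is therefore also optimal at each history within the round that it reaches with positive probability, and it is optimal at the other histories by construction. Payoffs are bounded and discounted, so no longer deviation is profitable either.

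The profile is thus a symmetric perfect Bayesian equilibrium. By (6), each player gets at least $\psi(\mu)\ge U(\mu)-\gamma$. ∎

## 6 Welfare results

The two outcomes in Theorem 1 differ whenever the risky arm may be bad and the team finds it worth trying.

**Proposition 3 (Best equilibrium payoff).** *Let $N=2$, $\mu([0,s))>0$ and $U(\mu)>0$. Then $U(\mu)>v(\mu)$. As $(\Delta,c)\to(0,0)$, the supremum of average equilibrium payoffs converges to $U(\mu)$ if $\mu$ is separated, and to $v(\mu)$ otherwise. Communication occurs in some equilibrium, for some $\Delta,c>0$, if and only if $\mu$ is separated. These statements hold for both Nash and perfect Bayesian equilibrium.*

*Proof of Proposition 3.* Suppose that $U(\mu)=v(\mu)>0$. Inequality (2) holds for any belief, and for large $x$ it gives $v(\mu)>m-s$. Apply Lemma 2(iv) to $\nu=\mu$ with $\rho=r/N$ and with $\rho=r$, and subtract:
$$\pi_0(U-v)(\nu_0)+\pi_1(U-v)(\nu_1)=-(r-r/N)\,y\,(v(\mu)-m+s)+O(y^2).$$
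This is negative for small $y$, which contradicts $U\ge v$. The other claims follow from Theorem 1 and Lemma 1, since a payoff above $v(\mu)$ requires reports. ∎

We now compare costly reports with free observation. Let $\lambda\in\{\lambda_0,\lambda_1\}$ with $\lambda_0<s<\lambda_1$, and let $p$ be the probability of $\lambda_1$. Such a prior, with $0<p<1$, is separated exactly when $\lambda_0>0$. Let $p_N^*$ and $p_1^*$ be the cut-off beliefs of the team and of the single agent, and let $j(p)$ be the belief just after a success.

HKR [2022, Theorem 1] consider allocations in $\{0,1\}$ and free observation of actions and outcomes. They prove that the best average perfect Bayesian equilibrium payoff converges as $\Delta\to0$. If $j(p_N^*)>p_1^*$, its limit is strictly below the first best at every $p\in(p_N^*,1)$. Theorem 1(b), which holds for binary allocations, then gives the following.

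**Proposition 4 (Costly reports and free observation).** *Let allocations be binary, $0<\lambda_0<s<\lambda_1$, $j(p_N^*)>p_1^*$ and $p\in(p_N^*,1)$. For small $\Delta$ and $c$, the game with costly reports has a perfect Bayesian equilibrium in which every player gets more than the average payoff of any perfect Bayesian equilibrium with free observation.*

## 7 Discussion

**Encouragement.** The proof of Proposition 1 is unchanged if the net flow $\lambda-s$ is replaced by $s-\lambda$, because $D$ treats the two signs alike. Two players are therefore also silent in the model of conclusive breakdowns of Keller and Rady [2015], although that model has an encouragement effect. So this effect does not suffice for communication. Doubt must also be able to outlast any amount of data.

**Two-point priors.** Adding an arbitrarily small atom at $s$ to a separated prior destroys all communication between two players, for every $c>0$. Conversely, every prior is a weak limit of separated priors with finite support. When senders pay, the customary two-point prior is thus a substantive assumption. Like other unravelling arguments, this conclusion concerns exact equilibria.

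**Type of messages.** In MM, a flow payment displays what happens while it is being paid. Here a report displays the entire record. Part (a) of the theorem uses this feature, since the recipient must know everything the sender knows. It makes no claim about partial disclosure or unverifiable messages.

**Number of players.** Part (a) uses $N=2$ for a similar reason. With three players, the recipient of a report does not know the record of the third player, whose silence may keep doubt alive. We have not determined whether part (a) extends to that case.
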